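# THE SECOND ORDER COST OF GUARANTEED FIXED-WIDTH INTERVALS IN LEAST ABSOLUTE DEVIATION REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ be the sample size that the normal approximation to the least absolute deviation estimator prescribes for a confidence interval of given width. For bounded regular designs of fixed dimension, we find the additional expected sample size needed by a sequential interval whose two one-sided error probabilities are guaranteed for all independent errors with median zero. Up to logarithmic factors, it is $n^{2/3}$ with one parameter. It is $n^{3/4}$, the Bahadur-Kiefer order, when the contrast is coupled to nuisance parameters, as a slope is to an intercept. The upper bounds hold for i.i.d. errors whose density is bounded, and is positive and Lipschitz at the median. The lower bounds hold for every such procedure, at Laplace errors. For the median of an i.i.d. sample, with only the total coverage guaranteed, an excess of $n^{1/2}$ times a power of $\log n$ suffices.

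*Key words and phrases:* Least absolute deviation, sequential confidence intervals, Bahadur-Kiefer representation, distribution-free inference, regret.

## 1. Introduction

Observations

$$Y_j=x_j'\beta+U_j,\qquad j=1,2,\dots, \tag{1.1}$$

arrive one at a time. The vectors $x_j\in\mathbb R^p$ are known, $p$ is fixed, and the errors have median zero. We want an interval $[T-d,T+d]$ of level $1-\alpha$ for a contrast $\theta=\gamma'\beta$, $\gamma\ne0$. Suppose that $m^{-1}\sum_{j\le m}x_jx_j'\to A$ and that the errors are i.i.d. with density $f$. The normal approximation to the least absolute deviation (LAD) estimator then calls for

$$n_d=\frac{z^2\,\gamma'A^{-1}\gamma}{4f(0)^2d^2},\qquad z=\Phi^{-1}(1-\alpha/2), \tag{1.2}$$

observations. Since $f(0)$ is unknown, the sample size must be a stopping time $N$.

For a mean, Chow and Robbins (1965) showed that the ideal sample size can be matched to first order. For a normal mean, Simons (1968) showed that the coverage can be guaranteed with a bounded expected excess; see also Woodroofe (1977). For medians, the rules of Geertsema (1970) and Jurečková and Sen (1981) are efficient to first order, but their coverage is asymptotic. The methods of Farrell (1966) and Howard and Ramdas (2022) guarantee the coverage, but their sample size bounds exceed $n_d$ by a factor of order $\log\log n_d$. Sign statistics give exact confidence regions for regression in fixed samples (Chernozhukov *et al.* (2009); Coudin and Dufour (2009)). We know of no earlier second order result for sequential intervals with guaranteed coverage in these problems.

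Arcones (1998) gave sequential intervals as one reason for finding the exact order of the Bahadur-Kiefer remainder of the LAD estimator. For regular designs that order is $n^{-1/4}$, which corresponds to $n^{3/4}$ observations. Portnoy (2012) later showed that the normal approximation for regression quantiles is accurate to nearly $n^{-1/2}$. This suggests that the remainder costs nothing in inference. We show that it does have a cost once the error probabilities must be guaranteed.

A *procedure* is a stopping time $N$, possibly randomized, together with an estimate $T$ available at time $N$. Call it *guaranteed* if

$$\mathrm P\{N<\infty,\ \theta<T-d\}\le\alpha/2,\qquad \mathrm P\{N<\infty,\ \theta>T+d\}\le\alpha/2 \tag{1.3}$$

for every $\beta$ and all independent errors with $\mathrm P\{U_j>0\}=\mathrm P\{U_j<0\}=1/2$. Under the conditions of Theorems 2.1 and 3.1, the least excess $EN-n_d$ that a guaranteed procedure can achieve for all regular densities and all $\beta$ is, up to powers of $\log n_d$,

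$$n_d^{2/3}\quad\text{if }p=1,\qquad\qquad n_d^{3/4}\quad\text{if $\theta$ is coupled to nuisance parameters.} \tag{1.4}$$

The second case includes every slope in a model with an intercept, and in particular the difference of two medians.

The lower bounds in (1.4) use two features of (1.3): each tail is controlled, and the errors need not be identically distributed. Without these features the cost can be smaller. For the classical problem of the median of an i.i.d. sample, Theorem 2.2 guarantees the total coverage with an excess of order $n_d^{1/2}$, up to logarithms. We do not determine the powers of the logarithms, nor the exact cost when (1.3) is required only for i.i.d. errors.

Our procedures give predictable weights to the signs of the residuals, with a fixed total variance. This device is due to Fisher (1998). Nuisance parameters are confined to a preliminary confidence set, as in Berger and Boos (1994). The new step is to steer the weights so that the final interval has the required width. The lower bounds start from the Bayesian argument of Stein and Wald (1947). The new step there is to construct admissible error laws which move the median but can hardly be detected.

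We write $\ell=\log(1/d)$ and $\varepsilon=d^{1/2}$, and $d$ is always small. The letters $c,C$ denote positive constants which may change. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean that $|X|\le\ell^CY$ for small $d$, with an absolute exponent $C$. An event holds *with high probability* (w.h.p.) if its complement has probability $O(d^K)$ for every $K$. A quantity which is $O(d^K)$ for every $K$ is called *negligible*. In the proofs, a linear change of parameter and a rescaling of $d$ allow us to take $A=I$ and $\theta=\beta_1$.

## 2. Upper bounds for the expected sample size

We use the following conditions.

(A.1) $\sup_j|x_j|<\infty$ and $\sum_{j\le m}x_jx_j'=mA+O(m^{1/2}\log m)$, where $A$ is positive definite.

(A.2) The errors are i.i.d. with median zero and a bounded density $f$, where $f(0)>0$ and $f(u)=f(0)+O(|u|)$ as $u\to0$.

Condition (A.1) holds for periodic designs of full rank. It holds almost surely for bounded i.i.d. regressors with a nonsingular second moment matrix. Condition (A.2) is used only to evaluate the sample size.

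**THEOREM 2.1.** *Assume* (A.1). *For all small $d$ there is a guaranteed procedure, depending only on $d,\alpha,\gamma$ and the design, with the following property. For every $f$ satisfying* (A.2), *and $d$ small enough,*

$$\sup_\beta E_\beta N\le n_d+(\log n_d)^C\times\begin{cases}n_d^{2/3},&p=1,\\ n_d^{3/4},&p\ge2.\end{cases}$$

**THEOREM 2.2.** *Let $Y_j=\theta+U_j$. For all small $d$ there is a procedure, depending only on $d$ and $\alpha$, such that $\mathrm P\{N<\infty,\ |T-\theta|>d\}\le\alpha$ for all i.i.d. errors with $\mathrm P\{U>0\}=\mathrm P\{U<0\}=1/2$. For every $f$ satisfying* (A.2), *and $d$ small enough,*

$$\sup_\theta E_\theta N\le n_d+n_d^{1/2}(\log n_d)^C .$$

Both procedures stop almost surely whenever the errors are i.i.d. with unique median zero.

We need the following martingale Berry-Esseen bound. It goes back to Bolthausen (1982); for this form see Grama and Haeusler (2000) and Fan (2019).

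**THEOREM 2.3.** *Let $\{\xi_j\}$ be a finite martingale difference sequence with $|\xi_j|\le\omega\le1/2$, whose conditional variances sum to one almost surely. Then*

$$\sup_x\Big|\mathrm P\Big\{\sum_j\xi_j\le x\Big\}-\Phi(x)\Big|\le C\omega\log(1/\omega),$$

*where $C$ is universal.*

The next two lemmas are standard estimates.

**LEMMA 2.1.** *Assume* (A.1) *and* (A.2). *Let $\chi_j$, $j\le d^{-3}$, be nonrandom functions whose suprema and total variations are at most $C$. Let $a_j$ be predictable, with $|a_j|\le\omega$ and $\sum a_j^2\le V$, where $\omega$ and $V$ are nonrandom. Put*

$$M(b)=\sum_ja_j\{\chi_j(U_j-x_j'b)-E\chi_j(U_j-x_j'b)\}.$$

*Then w.h.p., for all $|b|,|b'|\le1$,*

$$M(b)\lesssim V^{1/2}\rho(b)+\omega,\qquad M(b)-M(b')\lesssim V^{1/2}\rho(b,b')+\omega .$$

*Here $\rho(b)$ and $\rho(b,b')$ are the maxima over $j$ of the $L_2$ norms of $\chi_j(U_j-x_j'b)$ and of $\chi_j(U_j-x_j'b)-\chi_j(U_j-x_j'b')$.*

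PROOF. We may assume that $V\le\omega^2d^{-3}$. Take a grid of mesh $d^{10}$. By the inequality of Freedman (1975), the bounds hold at each grid point and each pair of grid points, with a factor $\ell^2$, except with probability $2e^{-c\ell^2}$.

The oscillation of $\chi_j(U_j-x_j'b)$ over a cell is bounded and has mean $O(d^{10})$. By Bernstein's inequality, w.h.p. the sum of these oscillations is $\tilde O(1)$ in every cell. Finally, $\rho$ changes by $O(d^5)$ within a cell. □

The proof allows us to use the lemma for polynomially many sums at once. Now define

$$S_m(b)=\sum_{j\le m}x_j\operatorname{sign}(Y_j-x_j'b),\qquad \mathcal C_m=\{b:|S_m(b)|\le m^{1/2}\log(m/d)\}.$$

By Hoeffding's inequality, for all the error laws allowed in (1.3),

$$\mathrm P\{\beta\notin\mathcal C_m\text{ for some }m\}\le d^2. \tag{2.1}$$

Let $\hat\beta_m$ be a LAD estimator based on the first $m$ observations.

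**LEMMA 2.2.** *Assume* (A.1) *and* (A.2), *and let $m\ge d^{-1}$. Except with probability $C\exp(-c\log^2(m/d))$, both $\hat\beta_m$ and all points of $\mathcal C_m$ lie within $Cm^{-1/2}\log(m/d)$ of $\beta$.*

PROOF. There are $O(m^p)$ patterns of residual signs. So the Vapnik-Červonenkis inequality gives $\sup_b|S_m(b)-ES_m(b)|\le m^{1/2}\log(m/d)$ with the stated probability.

For a unit vector $u$, the function $r\mapsto-u'S_m(\beta+ru)$ is nondecreasing, and it is a subgradient of the LAD criterion along the ray. Its mean is at least $cmr$ for small $r>0$. Take $r=Cm^{-1/2}\log(m/d)$. □

The same proof, with $r$ fixed, shows that $\operatorname{diam}\mathcal C_m\to0$ a.s. for i.i.d. errors with unique median zero.

We now describe the procedures. There are three cases, each with an exponent $s$ and a score $\psi$.

- Case I (Theorem 2.1, $p\ge2$): $s=0$ and $\psi=\operatorname{sign}$.
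- Case II (Theorem 2.1, $p=1$): $s=1/4$ and $\psi=\operatorname{sign}$.
- Case III (Theorem 2.2): $s=1/2$ and $\psi(u)=\max(-1,\min(u/d,1))$.

Let $\kappa$ be a large absolute constant. Choose the integer $q$ so that $v=2^{-q}$ satisfies $1\le v/(\varepsilon^{1/(1-s)}\ell^\kappa)<2$. Thus $v/\ell^\kappa$ is of order $d^{1/2}$, $d^{2/3}$ or $d$ in the three cases, and

$$\varepsilon v^{s-1}\le\ell^{-\kappa/2}. \tag{2.2}$$

Put $z_1=z+v$ and $z_2=z+2v$.

*Stages.* Observation $j$ receives a weight $w_j$, computed from $Y_1,\dots,Y_{j-1}$. It spends $w_j^2x_{j1}^2$ out of a total budget of one. In Case I, stage 0 spends the whole budget. In Cases II and III there are stages $k=0,\dots,q$. Stage $k$ begins with the budget $V_k=2^{-k}$. It spends half of this if $k<q$, and all of it if $k=q$. Let

$$Z_k(b)=\sum w_jx_{j1}\psi(Y_j-x_j'b),$$

where the sum runs to the end of stage $k$. When $p=1$, $Z_k$ is nonincreasing, and we put

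$$T_k=\inf\{b:Z_k(b-d)+Z_k(b+d)\le0\},\qquad K_k=\tfrac12\{Z_k(T_k-d)-Z_k(T_k+d)\}.$$

The weights will drive $K_k$ towards $z_2$.

*Weights.* Let $\hat\Delta_j$ be the proportion of indices $i<j$ with $|Y_i-x_i'\hat\beta_{j-1}|\le d$, and let $\hat\Delta_1=0$. In stage $k$ take

$$w_j=\hat\Delta_j/r_k,\qquad r_0=z_2,\qquad r_k=(z_2-K_{k-1})/V_k\quad(k\ge1),$$

truncated to $[d/\ell,d\ell]$. If $r_k\le0$, take $w_j=d\ell$. The last weight of each stage is reduced so that the stage spends exactly its share.

Let $N_0$ be the time at which the budget is exhausted, and let $Z$ be the final $Z_k$. Whatever the data, $N_0\lesssim d^{-2}$, and stage 0 contains at least $c(d\ell)^{-2}$ observations.

*Decision.* Stop at $N_0$ and report $T$ if there is a number $T$ such that, for all $b\in\mathcal C_{N_0}$,

$$b_1<T-d\ \Rightarrow\ Z(b)>z_1,\qquad b_1>T+d\ \Rightarrow\ Z(b)<-z_1. \tag{2.3}$$

In Case III we also require the check (2.10) below. If these requirements fail, continue until $\operatorname{diam}\mathcal C_m\le2d$. Then report an interval which contains the first coordinates of all points of $\mathcal C_m$.

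When evaluating the sample size we assume (A.2) and take $\beta=0$. Put $\lambda=2f(0)$ and $\Delta=\lambda d$, so that $n_d=z^2/\Delta^2$. Lemmas 2.1 and 2.2 give, w.h.p.,

$$\hat\Delta_j/\Delta-1\lesssim(jd)^{-1/2},\qquad 2d^{-1}\le j\le N_0. \tag{2.4}$$

After stage 0 this bound is $\tilde O(\varepsilon)$. Only $O(\ell)$ weights are reduced. Their contributions fit into the error terms below, so we ignore them.

Put $\delta_j=\Delta/(z_2w_j)-1$. By (2.4) and the truncation, $\delta_j\lesssim\min(1,(jd)^{-1/2})$ in stage 0. Hence

$$d^2\sum_{\text{stage }0}|\delta_j|\lesssim\varepsilon,\qquad d^2\sum_{\text{stage }0}\delta_j^2\lesssim d. \tag{2.5}$$

**LEMMA 2.3.** *In Cases II and III, let $I_k=\sum w_jx_j^2$, summed to the end of stage $k$, and let $e_k=K_k-\Delta I_k$. W.h.p., $e_q\lesssim\varepsilon$, $|K_q-z_2|\le v/2$,* (2.3) *holds with $T=T_q$, and*

$$N_0=(z_2/\Delta)^2\{1-2e_q/z_2+\tilde O(v)\}. \tag{2.6}$$

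PROOF. The truncation gives $I_k\lesssim d^{-1}$, $I_k^{-1}\le2d\ell$ and $I_k-I_{k-1}\lesssim V_k/d$. Let $M_k(b)$ be the martingale part of $Z_k(b)$. By (A.2), for $|b|\le d\ell^3$,

$$Z_k(b)=M_k(b)-\lambda I_kb+\tilde O(d).$$

By Azuma's inequality, $|M_k(0)|\le\ell$ w.h.p. In Lemma 2.1 we have $\rho(b,b')^2\le C|b-b'|$. In Case III we also have $\rho(b,b')^2\le C|b-b'|^2/d$. In particular, $M_k(b)-M_k(0)\lesssim\varepsilon$ on the above range. Since $Z_k$ is monotone, it follows that

$$T_k=\frac{M_k(0)}{\lambda I_k}+\tilde O(d\varepsilon),\qquad e_k=\tfrac12\{M_k(T_k-d)-M_k(T_k+d)\}+\tilde O(d)\lesssim\varepsilon. \tag{2.7}$$

Now $M_k(0)-M_{k-1}(0)\lesssim V_k^{1/2}$ and $V_k\ge d$. So $T_k-T_{k-1}\lesssim dV_k^{1/2}$.

We compare $e_k$ with $e_{k-1}$, using Lemma 2.1 twice. The observations of stage $k$ contribute $\tilde O(\varepsilon V_k^{1/2})$. Moving $T_{k-1}$ to $T_k$ in $M_{k-1}$ contributes $\tilde O(\varepsilon V_k^{1/4})$ in Case II and $\tilde O(\varepsilon V_k^{1/2})$ in Case III. Thus

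$$e_k-e_{k-1}\lesssim\varepsilon V_k^s. \tag{2.8}$$

By (2.5), $\Delta I_0=z_2/2+\tilde O(\varepsilon)$, and so $r_1=z_2+\tilde O(\varepsilon)$. Suppose that $k\ge1$ and $z/2\le r_k\le2z$. Then no weight in stage $k$ is truncated. If this stage spends $u_k$, (2.4) gives

$$\Delta(I_k-I_{k-1})=u_kr_k\{1+\tilde O(\varepsilon)\}.$$

Together with (2.8), this gives

$$z_2-K_k=(V_k-u_k)r_k+\tilde O(\varepsilon V_k^s). \tag{2.9}$$

For $k<q$, (2.9) says that $r_{k+1}=r_k+\tilde O(\varepsilon V_k^{s-1})$. By induction, $r_k-z_2\lesssim\varepsilon V_k^{s-1}$ for all $k$. Indeed, for large $\kappa$, (2.2) keeps $r_k$ in $[z/2,2z]$.

For $k=q$, (2.9) and (2.2) give $|K_q-z_2|\le v/2$. The sum $Z(T_q-d)+Z(T_q+d)$ is zero in Case III. In Case II it is almost surely bounded by two jumps of $Z$, and so it is $\tilde O(d)$. Hence $Z(T_q-d)>z_1$ and $Z(T_q+d)<-z_1$, which implies (2.3).

Finally, $(1+\delta)^2=2(1+\delta)-1+\delta^2$ yields

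$$\sum_{j\le N_0}x_j^2=(z_2/\Delta)^2\Big\{2\Delta I_q/z_2-1+\sum w_j^2x_j^2\delta_j^2\Big\}+\tilde O(1).$$

In stage $k\ge1$ we have $\delta_j\lesssim\varepsilon V_k^{s-1}$. By (2.5) and (2.2), the last sum in braces is $\tilde O(d+\varepsilon^2\sum_kV_k^{2s-1})=\tilde O(v)$. Also $\Delta I_q=z_2-e_q+O(v)$. By (A.1), the left side is $N_0+\tilde O(d^{-1})$. This proves (2.6). □

The term $e_q$ is of the Bahadur-Kiefer order. The next lemma shows that its mean is much smaller.

**LEMMA 2.4.** *In Cases II and III, $Ee_q\lesssim v$.*

PROOF. Let $y_j=\sum_{i\le j}w_ix_i\{\psi(U_i)-E\psi(U)\}$ and $y=y_{N_0}=M_q(0)$. For real $t$, let $b(t)=(d/z)\max(-\ell,\min(t,\ell))$. Let $\zeta_j(t)$ be the centered version of

$$\tfrac12\{\psi(U_j-x_j(b(t)-d))-\psi(U_j-x_j(b(t)+d))\}.$$

By Lemma 2.3 and (2.7), $T_q=b(y)+\tilde O(d\varepsilon)$ w.h.p. Lemma 2.1 then gives

$$e_q=\sum_{j\le N_0}w_jx_j\zeta_j(y)+\tilde O(\varepsilon^{1+2s}).$$

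The error is $\tilde O(v)$. Both $e_q$ and the sum are always bounded by a power of $1/d$, so the exceptional event does not matter.

Let $B_j$ be the budget left after observation $j$. It is known at time $j-1$. Given the first $j$ observations, $y-y_j$ is a martingale sum whose conditional variances add up to exactly $B_j\operatorname{Var}\psi(U)$. Moreover $y_j-y_{j-1}\lesssim d$. By Theorem 2.3, the Kolmogorov distance between the conditional law of $y$ and $N(y_{j-1},B_j\operatorname{Var}\psi(U))$ is

$$\tilde O(\min(1,dB_j^{-1/2}))=\tilde O(dB_{j-1}^{-1/2}).$$

This normal law is determined at time $j-1$. Hence the integral of $\zeta_j$ against it has conditional mean zero. The total variation of $\zeta_j$ depends only on $U_j$, and its mean is $\tilde O(d|x_j|)$. Therefore

$$E\sum_jw_jx_j\zeta_j(y)\lesssim d^2E\sum_j\frac{w_jx_j^2}{B_{j-1}^{1/2}}\lesssim d\,E\sum_j\frac{B_{j-1}-B_j}{B_{j-1}^{1/2}}\le2d .\qquad\square$$

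PROOF OF THEOREM 2.1. We first prove (1.3). For all the error laws allowed there, $Z(\beta)=\sum w_jx_{j1}\operatorname{sign}(U_j)$ is a martingale sum. Its increments are $O(d\ell)$ and its conditional variances add up to one. If $\beta$ belongs to every $\mathcal C_m$, the error $\theta<T-d$ forces $Z(\beta)>z_1$. By (2.1) and Theorem 2.3, its probability is at most

$$1-\Phi(z+v)+Cd\ell^2+d^2\le\alpha/2 .$$

The other tail is treated in the same way.

Now assume (A.2) and consider Case I. By (2.5) and (A.1), w.h.p.,

$$N_0=(z_2/\Delta)^2\{1+\tilde O(\varepsilon)\},\qquad \sum w_jx_{j1}x_j=(z_2/\Delta)\{(1,0,\dots,0)'+\tilde O(\varepsilon)\}.$$

By Lemma 2.2, all points of $\mathcal C_{N_0}$ are $\tilde O(d)$. Lemma 2.1 then gives

$$Z(b)=Z(0)-z_2b_1/d+\tilde O(\varepsilon)$$

on this set. For large $\kappa$, (2.3) holds with $T=dZ(0)/z_2$.

So in Case I we have $N=N_0$ w.h.p. and $EN_0=n_d\{1+\tilde O(v)\}$. In Case II the same conclusions follow from Lemmas 2.3 and 2.4. Lemma 2.2 gives $EN^2\lesssim d^{-4}$, so $E(N-N_0)$ is negligible. □

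PROOF OF THEOREM 2.2. Put $W=\sum w_j$, so that $(d\ell)^{-1}\le W\lesssim d^{-1}$. Put $\eta=\varepsilon\ell^{\kappa/3}$. Let $\hat P(b)$ and $\hat\mu(b)$ be the averages of $I_{|Y_j-b|\le d}$ and of $(\psi-\operatorname{sign})(Y_j-b)$ over the first $\lceil(d\ell)^{-2}\rceil$ observations. The additional requirement for stopping at $N_0$ is

$$|W\hat\mu(b)|\le\eta\quad\text{and}\quad|W\hat P(b)-z|\le\eta\qquad\text{for all }b\in\mathcal C_{N_0}. \tag{2.10}$$

Under (A.2), Lemmas 2.1–2.3 give, w.h.p. and uniformly on $\mathcal C_{N_0}$,

$$\hat\mu(b)\lesssim d\varepsilon,\qquad \hat P(b)=\Delta+\tilde O(d\varepsilon),\qquad \Delta W=z+\tilde O(\varepsilon).$$

So (2.10) holds w.h.p. The bound for $EN$ follows as in Case II.

It remains to prove the coverage for an arbitrary error law. Let $P=\mathrm P\{|U|\le d\}$ and $\mu=E\psi(U)$. By Bernstein's inequality, except with probability $d^2$,

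$$|\hat P(\theta)-P|+|\hat\mu(\theta)-\mu|\lesssim dP^{1/2}+d^2,$$

uniformly in the error law. Suppose that this holds, that $\theta$ belongs to every $\mathcal C_m$, and that the reported interval misses $\theta$. Then the procedure stopped at $N_0$. Hence $|Z(\theta)|>z_1$, and (2.10) holds at $b=\theta$. It follows first that $P\lesssim d$, and then that

$$|W\mu|\le2\eta,\qquad |WP-z|\le2\eta.$$

Consequently $0<P\le1/2$, and the nonrandom number $\mu_0=z\mu/P$ satisfies

$$|\mu_0|\le3\eta,\qquad |W\mu-\mu_0|\le C\eta^2 .$$

If the error law violates $0<P\le1/2$ or $|\mu_0|\le3\eta$, the error probability is therefore at most $2d^2$. Otherwise, $M=Z(\theta)-W\mu$ is a martingale sum whose conditional variances add up to $\operatorname{Var}\psi(U)\in[1/4,1]$. By Theorem 2.3, the error probability is at most

$$\mathrm P\{|M+\mu_0|>z+v-C\eta^2\}+2d^2\le\alpha-cv+C\eta^2+Cd\ell^2\le\alpha .$$

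Here we used that a two-sided normal tail probability is a smooth even function of the shift $\mu_0$. □

## 3. Lower bounds for the expected sample size

The coupling of $\theta$ to the other parameters is expressed by the following condition.

(A.3) $\displaystyle\liminf_{m\to\infty}m^{-1}\sum_{j\le m}|\gamma'A^{-1}x_j|\operatorname{dist}(x_j,\mathbb R\gamma)>0.$

It says that a positive proportion of the observations used to estimate $\theta$ also involve other parameters. Under (A.1), it holds whenever the model has an intercept and $\theta$ is a combination of slopes. Some condition of this kind is needed: estimating the median of one of two separate groups is a problem with one parameter.

**THEOREM 3.1.** *Assume* (A.1), *and let $E_\beta$ and $\mathrm P_\beta$ refer to i.i.d. Laplace errors of a fixed scale. There is a constant $C$ such that the following hold for all small $d$.*

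(i) *If $p=1$, every guaranteed procedure satisfies*
$$\sup_\beta E_\beta N\ge n_d+n_d^{2/3}(\log n_d)^{-C}.$$

(ii) *If* (A.3) *holds, every guaranteed procedure satisfies*
$$\sup_\beta E_\beta N\ge n_d+n_d^{3/4}(\log n_d)^{-C}.$$

(iii) *Every procedure with $\mathrm P_\beta\{N<\infty,\ |T-\theta|>d\}\le\alpha$ for all $\beta$ satisfies*
$$\sup_\beta E_\beta N\ge n_d-n_d^{1/2}(\log n_d)^{C}.$$

Parts (i) and (ii) match Theorem 2.1. By part (iii), the procedure of Theorem 2.2 is within $\tilde O(n_d^{1/2})$ observations of the best procedure which knows that the errors are Laplace.

By scaling, take $f(u)=e^{-|u|}/2$, and write $n=n_d=z^2/d^2$. We may assume that $\sup_\beta E_\beta N<\infty$. Let $\phi$ denote the standard normal density, in any dimension, and put $c_0=z\phi(z)$. The function

$$\sigma\mapsto2\Phi(-z\sigma^{1/2})+c_0(\sigma-1) \tag{3.1}$$

has a positive second derivative. Its minimum is $\alpha$, attained at $\sigma=1$. Fix $0<\sigma_0<1<\sigma_1$ such that

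$$2\Phi(-z\sigma_0^{1/2})-c_0>\alpha,\qquad c_0(\sigma_1-1)>\alpha+1.$$

Put $m_0=\lceil\sigma_0n\rceil$, $m_1=\lceil\sigma_1n\rceil$ and $N'=\min(\max(N,m_0),m_1)$.

The guarantee enters only through the next lemma. It shows that we may multiply the Laplace likelihood by a factor which is a *sum* over the observations.

**LEMMA 3.1.** *Let $\chi_j$, $j\le m_1$, satisfy*

$$E[\chi_j(U)\mid\operatorname{sign}U]=0,\qquad |\chi_j|\le C\ell^{-2},\qquad \sum_jE\chi_j(U)^2\le C\ell^{-4}.$$

*For a guaranteed procedure, let $\mathcal E$ be either $\{N\le m_1,\ b_1<T-d\}$ or $\{N\le m_1,\ b_1>T+d\}$. Then*

$$E_b\Big[I_{\mathcal E}\Big(1+\sum_{j\le N'}\chi_j(Y_j-x_j'b)\Big)_+\Big]\le\alpha/2+O(d^{10}).$$

PROOF. Let $\xi_j,\xi_j'$ be independent standard exponential variables. Let independent fair coins choose $U_j=\xi_j$ or $U_j=-\xi_j'$. Given $(\xi,\xi')$, the errors are of the kind allowed in (1.3). Hence $\mathrm P_b(\mathcal E\mid\xi,\xi')\le\alpha/2$.

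Put $W=1+\sum_{j\le m_1}\{\chi_j(\xi_j)+\chi_j(-\xi_j')\}$. Both terms in braces have mean zero. So the conditional mean of $W$, given the data up to $N'$, is $1+\sum_{j\le N'}\chi_j(U_j)$. By Jensen's inequality, the expectation in the lemma is at most

$$E[I_{\mathcal E}W_+]\le(\alpha/2)EW_+=(\alpha/2)(1+EW_-).$$

By Bernstein's inequality, $EW_-$ is negligible. □

It would be enough to assume (1.3) for errors with densities. In that case, condition on $(\xi_j,\xi_j')_{j\le m_1}$ lying in a product of intervals, and apply the Lebesgue differentiation theorem.

We next expand the posterior density for the flat prior. Let the true parameter be zero, and use the coordinate $t=n^{1/2}b$. For $m_0\le m\le m_1$, put

$$\sigma=m/n,\qquad y_m=n^{-1/2}\sum_{j\le m}x_j\operatorname{sign}(U_j),\qquad \hat t=y_m/\sigma .$$

Let $\pi_m$ be the posterior density of $t$, and let $\phi_m$ be the density of $N(\hat t,\sigma^{-1}I)$. We use the same symbols for the corresponding measures. Define

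$$k(t)=\phi(t)(I_{|t_1|>z}-\alpha),\qquad \Gamma_j(u)=\int k(t)\,|u-x_j't|\,dt,$$

$$\Lambda_m(y)=-n^{-1/2}\sum_{j\le m}\{\Gamma_j(n^{1/2}U_j-x_j'y)-E\Gamma_j(n^{1/2}U_j-x_j'y)\}.$$

For a real number $\tau$, which will be the center of the interval, let

$$D=\min(1,\ |\sigma-1|+|\tau-\hat t_1|).$$

**LEMMA 3.2.** *W.h.p., for all $m_0\le m\le m_1$ and all $\tau$,*

$$\int(|\pi_m-\phi_m|+|\nabla\pi_m-\nabla\phi_m|)\,dt\lesssim\varepsilon, \tag{3.2}$$

$$\pi_m\{|t_1-\tau|>z\}=\phi_m\{|t_1-\tau|>z\}+\Lambda_m(y_m)+\tilde O(\varepsilon D+\varepsilon^2). \tag{3.3}$$

*Outside the ball $|t|\le\ell^2$, both densities and their gradients are $O(e^{-c\ell^2|t|})$.*

PROOF. Let $R_m(t)$ be the centered version of

$$-\sum_{j\le m}\{|U_j-n^{-1/2}x_j't|-|U_j|+n^{-1/2}x_j't\operatorname{sign}(U_j)\}.$$

We have $E(|U-u|-|U|)=|u|+e^{-|u|}-1$. By (A.1), the log likelihood ratio on the ball is therefore

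$$y_m't-\sigma|t|^2/2+R_m(t)+\tilde O(\varepsilon^2),$$

and the gradient of the last term is also $\tilde O(\varepsilon^2)$.

Lemma 2.1 gives $\nabla R_m\lesssim\varepsilon$ on the ball, and hence $R_m\lesssim\varepsilon$ there. Also $|y_m|\le\ell$ w.h.p. On the boundary of the ball the log likelihood ratio is at most $-c\ell^4$. It is concave, and its gradient is $O(n^{1/2})$. This gives the bounds outside the ball.

Exponentiating and normalizing now gives (3.2), and also

$$\pi_m=\phi_m\Big\{1+R_m-\int\phi_mR_m+\tilde O(\varepsilon^2)\Big\}$$

on the ball. Thus the difference between the two probabilities in (3.3) is, up to $\tilde O(\varepsilon^2)$, the integral of $R_m$ against

$$\phi_m(t)\big(I_{|t_1-\tau|>z}-\phi_m\{|t_1-\tau|>z\}\big).$$

This kernel is within $\tilde O(D)$ of $k(t-y_m)$ in $L_1$. Since $k$ is even and has integral zero, it annihilates affine functions. Hence $\int k(t-y)R_m(t)\,dt=\Lambda_m(y)$, and (3.3) follows. □

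The term $\Lambda_m(y_m)$ is of order $\varepsilon$, which exceeds the effects that we seek. The next lemma shows that a stopping rule cannot profit much from it.

**LEMMA 3.3.** *For nonrandom $m\le m_1$, $E\Lambda_m(y_m)=O(\varepsilon^2)$. Moreover,*

$$E\Lambda_{N'}(y_{N'})\lesssim\varepsilon E|N'/n-1|+\varepsilon^2 .$$

PROOF. We may omit the indices with $x_j=0$. We have $\Gamma_j(u)=2\int k(t)(x_j't-|u|)_+dt$. So, for a standard normal vector $t$,

$$\Gamma_j''(u)=2|x_j|^{-1}\phi(u/|x_j|)\,[\mathrm P\{|t_1|>z\mid x_j't=u\}-\alpha].$$

It follows that $|x_j|^i|\Gamma_j^{(i)}(u)|\le Ce^{-cu^2}$ for $i=0,1,2$. The conditional probability is monotone in $|u|$, so the functions $|x_j|^2\Gamma_j''$ have uniformly bounded variation. Lemma 2.1 gives $\nabla^2\Lambda_m(y)\lesssim\varepsilon$ w.h.p., uniformly in $m\le m_1$ and $|y|\le\ell^2$.

Let $\lambda_j=\Lambda_j-\Lambda_{j-1}$ and $\xi_j=y_j-y_{j-1}$. For nonrandom $y$ we have $E\lambda_j(y)=0$. The bound on $\Gamma_j'$ and the boundedness of $f$ give

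$$E|\lambda_j(y+\xi_j)-\lambda_j(y)|\le Cn^{-3/2}. \tag{3.4}$$

Since $y_m-\xi_j$ is independent of $U_j$, summing (3.4) proves the first assertion.

For the second, write

$$\Lambda_j(y_j)-\Lambda_{j-1}(y_{j-1})=\{\Lambda_{j-1}(y_{j-1}+\xi_j)-\Lambda_{j-1}(y_{j-1})\}+\lambda_j(y_{j-1}+\xi_j).$$

Here $\xi_j$ is centered and $O(n^{-1/2})$. By Taylor's formula and (3.4), the conditional mean of this increment, given the past, is $\tilde O(\varepsilon/n)$ w.h.p. It is always bounded by a power of $n$. Apply optional stopping to the martingale part of $\Lambda_j(y_j)$, at the times $N'$ and $\lceil n\rceil$, and use the first assertion. □

We now choose the functions in Lemma 3.1. Fix an even real Schwartz function $G$ with $G(0)=1$, whose Fourier transform is supported in $\{1\le|\omega|\le2\}$. Put $g=G'$, so that $g$ is odd and $\int_0^\infty g=-1$. The function $G$ has an odd Schwartz primitive $G_1$. All of $g$, $G$ and $G_1$ have integral zero.

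For a large constant $\kappa$, put

$$h=\varepsilon^{2/3}\ell^{-\kappa}\ \text{ in case (i)},\qquad h=\ell^{-\kappa}\ \text{ in case (ii)},\qquad a=\ell^{-2}\varepsilon h^{-1/2}.$$

In case (i), define

$$q_j^-(u)=a\,g\Big(\frac{n^{1/2}u/x_j}{h}\Big),\qquad q_j^+(u)=a\,g\Big(\frac{n^{1/2}u/x_j+2z}{h}\Big),$$

with $q_j^\pm=0$ if $x_j=0$.

In case (ii), let $x_j^\perp$ be $x_j$ with its first coordinate replaced by zero. By (A.3), there is $\eta>0$ such that $J=\{j:|x_j^\perp|\ge\eta\}$ satisfies $\sum_{j\le m,\,j\in J}x_{j1}^2\ge cm$ for large $m$. Define

$$q_j^-(u)=-q_j^+(u)=a\,x_{j1}\,g(n^{1/2}u/h)\,I_{j\in J}.$$

In both cases, let $\chi_j^\pm(U)=q_j^\pm(U)-E[q_j^\pm(U)\mid\operatorname{sign}U]$. These functions satisfy the hypotheses of Lemma 3.1, because $a\le\ell^{-2}$ and $a^2hn^{1/2}=O(\ell^{-4})$. Put

$$Q_m^\pm(t)=\sum_{j\le m}\chi_j^\pm(U_j-n^{-1/2}x_j't),$$

$$\Pi=\int_{t_1<\tau-z}Q_m^-\pi_m\,dt+\int_{t_1>\tau+z}Q_m^+\pi_m\,dt .$$

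Thus $\Pi$ is the amount that the perturbations add to the posterior error probability.

**LEMMA 3.4.** *Let $h_*=h$ in case* (i) *and $h_*=0$ in case* (ii). *W.h.p., for all $m_0\le m\le m_1$ and all $\tau$,*

$$\Pi\ge c\,ah-\tilde O\big((\varepsilon+h_*)D+\varepsilon^2+\varepsilon h+h_*^2\big).$$

*The exponent implicit in $\tilde O$ does not depend on $\kappa$.*

PROOF. All the sums below are bounded by a power of $n$. By Lemma 3.2, the region $|t|>\ell^2$ makes only negligible contributions.

*Case* (i). Put $H(t)=a\sum_{j\le m}g((n^{1/2}U_j/x_j-t)/h)$, omitting the terms with $x_j=0$. Direct integration gives

$$E[q_j^-\mid\operatorname{sign}U]=-ahn^{-1/2}x_j\operatorname{sign}(U)+O(ah^2/n),$$

$$E[q_j^+\mid\operatorname{sign}U]=O(ah^2/n).$$

The second bound uses $\int g=0$ and the rapid decay of $g$. The logarithmic derivative of $\pi_m$ is $n^{-1/2}\sum_{j\le m}x_j\operatorname{sign}(U_j-n^{-1/2}x_jt)$. Therefore

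$$Q_m^-(t)=H(t)+ah\,\pi_m'(t)/\pi_m(t)+O(ah^2),\qquad Q_m^+(t)=H(t-2z)+O(ah^2).$$

With $L=\tau-z$, we obtain

$$\Pi=ah\,\pi_m(L)+\int_{-\infty}^LH(t)\pi_m(t)\,dt+\int_L^\infty H(t)\pi_m(t+2z)\,dt+O(ah^2). \tag{3.5}$$

By (3.2), $\sup|\pi_m-\phi_m|\lesssim\varepsilon$. Hence $\pi_m(L)=\phi(z)+\tilde O(D+\varepsilon)$.

Replacing $g$ in $H$ by $-hG$ and by $h^2G_1$ gives successive primitives $H_1$ and $H_2$ of $H$. Since $G$ and $G_1$ have integral zero and $f$ is Lipschitz, $EH_i(t)=O(ah^{2+i})$. Lemma 2.1 then gives

$$H_i\lesssim h^i\{a(hn^{1/2})^{1/2}+a\}\lesssim h^i,\qquad i=1,2.$$

By one integration by parts and (3.2), replacing $\pi_m$ by $\phi_m$ in the two integrals of (3.5) costs $\tilde O(\varepsilon h)$. After this replacement, two integrations by parts show that their sum is

$$H_1(L)\{\phi_m(\tau-z)-\phi_m(\tau+z)\}+\tilde O(h^2)=\tilde O(hD+h^2).$$

The last step uses the symmetry of $\phi_m$ about $\hat t$. Since $ah\le\varepsilon$, the claim follows.

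*Case* (ii). All sums now run over $j\le m$, $j\in J$. Put

$$H(t)=a\sum x_{j1}\,g\Big(\frac{n^{1/2}U_j-x_j't}{h}\Big),\qquad S(t)=n^{-1/2}\sum x_{j1}\operatorname{sign}(U_j-n^{-1/2}x_j't).$$

As above, $Q_m^-=-Q_m^+=H+ahS+O(ah^2)$.

By Lemma 2.1, $S(\hat t)\lesssim1$ and

$$S(t)=S(\hat t)-B'(t-\hat t)+\tilde O(\varepsilon),\qquad B=n^{-1}\sum x_{j1}x_j.$$

The first coordinate $B_1$ is at least $c$. By (3.2), the contribution of $ahS$ to $\Pi$ is

$$ah\{2\phi(z)B_1+\tilde O(D+\varepsilon)\}.$$

It remains to show that the integral of $H\pi_m$ over either half-space is $\tilde O(\varepsilon h)$.

Under $\phi_m$, given $t_1$, the variable $x_j't$ is normal with variance at least $\eta^2/\sigma$. The Fourier transform of $g$ vanishes on $(-1,1)$. So the conditional mean of each term of $H$ is $O(e^{-c/h^2})$. Hence the integral of $H\phi_m$ is negligible.

For the remaining part, note that $H=\operatorname{div}F$, where

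$$F(t)=-ah\sum x_{j1}\,G\Big(\frac{n^{1/2}U_j-x_j't}{h}\Big)\frac{x_j^\perp}{|x_j^\perp|^2}.$$

As in case (i), $F\lesssim h$. The first coordinate of $F$ is zero, so integration by parts over the half-space produces no boundary term. By (3.2), the integral of $H(\pi_m-\phi_m)$ is $\tilde O(\varepsilon h)$. □

PROOF OF THEOREM 3.1. In cases (i) and (ii), let $\mathcal L(b)$ be the sum of the two nonnegative variables of Lemma 3.1, with $\chi_j^-$ for the event $b_1<T-d$ and $\chi_j^+$ for the event $b_1>T+d$. In case (iii), define $\mathcal L(b)$ in the same way with $\chi_j^\pm=0$. In each case,

$$E_b\mathcal L(b)\le\alpha+O(d^{10})\qquad\text{for all }b.$$

Let $\pi(db)$ be the posterior at time $N'$ for the flat prior. For a cube $\mathcal Q$, Fubini's theorem gives

$$\int_{\mathcal Q}E_b\mathcal L(b)\,db=\int_{\mathbb R^p}E_\beta\Big[\int_{\mathcal Q}\mathcal L(b)\,\pi(db)\Big]d\beta .$$

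On the right, keep only those $\beta$ whose unit ball lies in $\mathcal Q$. Divide by the volume of $\mathcal Q$ and let the cube grow. We obtain

$$\alpha+c_0\big(\sup_\beta E_\beta N/n-1\big)+O(d^{10})\ge\inf_\beta E_\beta X, \tag{3.6}$$

where

$$X=\int_{|b-\beta|\le1}\mathcal L(b)\,\pi(db)+c_0(N/n-1).$$

The bound for $E_\beta X$ that follows holds for an arbitrary procedure. So, by translation, it suffices to take $\beta=0$. Apply the preceding lemmas with $m=N'$ and $\tau=n^{1/2}T$, taking $\tau=0$ if $N>m_1$. The properties of (3.1) imply

$$\phi_m\{|t_1-\tau|>z\}+c_0(\sigma-1)\ge\alpha+cD^2 .$$

Consider cases (i) and (ii). Suppose first that $m_0\le N\le m_1$. Combine the last inequality with (3.3) and Lemma 3.4, and absorb the terms linear in $D$ by completing the square. This gives, w.h.p.,

$$X\ge\alpha+cD^2+\Lambda_{N'}(y_{N'})+c\,ah-\tilde O(\varepsilon^2+\varepsilon h+h_*^2). \tag{3.7}$$

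If $N<m_0$, the same two lemmas give $X\ge2\Phi(-z\sigma_0^{1/2})-c_0-o(1)$. If $N>m_1$, then $X>\alpha+1$. In both situations $X$ exceeds $\alpha$ by a constant. Since $D\le1$ and $\Lambda_{N'}(y_{N'})\lesssim\varepsilon$, (3.7) holds in these situations too, after reducing $c$.

On the exceptional event, $X\ge-c_0$ and $\Lambda_{N'}=O(n^{1/2})$, so that event contributes negligibly. Take expectations in (3.7). By Lemma 3.3,

$$E\Lambda_{N'}(y_{N'})\lesssim\varepsilon ED+\varepsilon^2,$$

and this is absorbed in the same way. By (3.6),

$$c_0\big(\sup_\beta E_\beta N/n-1\big)\ge c\,\ell^{-2}\varepsilon h^{1/2}-\tilde O(\varepsilon^2+\varepsilon h+h_*^2).$$

In case (i), the positive term is $c\,\varepsilon^{4/3}\ell^{-2-\kappa/2}$ and the error is $\tilde O(\varepsilon^{4/3}\ell^{-2\kappa})$. In case (ii), they are $c\,\varepsilon\ell^{-2-\kappa/2}$ and $\tilde O(\varepsilon\ell^{-\kappa})$. For large $\kappa$ the positive term dominates in both cases. Since $\varepsilon$ is of order $n^{-1/4}$, this proves (i) and (ii).

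In case (iii) we have $\Pi=0$. The same argument gives the lower bound $-\tilde O(\varepsilon^2)$, which is the assertion. □
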